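\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hi}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Balls, Bandwidths and Buffon\\[2mm]
\large Weighted Shannon sampling at the Nyquist density in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, a field with an ultraviolet cut-off can be represented on each member of a family of orthogonal sampling lattices which covers the line. For a rotation invariant cut-off in higher dimensions not even one such lattice exists, in the $L^2$ norm or in any equivalent norm.

We show that a whole family exists once subexponential weights are allowed. Consider a locally finite weighted arrangement of hyperplanes in $\R^d$ which meet transversally, enclose bounded cells, and obey two conditions on their weights. We associate with it a Hilbert space of entire fields, symmetric position operators, and a $d$-parameter family of orthogonal sampling lattices. These lattices, in general aperiodic, cover the complement of the hyperplanes exactly once, and they imply a position dependent uncertainty relation. Random hyperplanes then yield an exact Shannon formula for all bounded fields with spectrum in a ball, or in any zonoid, on lattices whose asymptotic density is exactly the Nyquist density. Conversely, a convex band which has such a family must be centrally symmetric. In the plane this condition is necessary and sufficient. The construction also yields spatially varying densities, including all perturbations of a constant which are small in a suitable Fourier norm.
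\end{abstract}

\section{Introduction}

A frequency cut-off leaves a field continuous, yet leaves it only finitely many degrees of freedom per unit length. Because of superoscillations, this cannot be understood as a limit on how fast the field varies. Kempf \cite{kempf,unsharp} explained it instead through the position operator, which on cut-off fields is symmetric but not self-adjoint. His picture has three parts:
\begin{itemize}
\item[(a)] The spectra of the self-adjoint extensions are discrete lattices, and together they cover the line exactly once.
\item[(b)] Each lattice carries an orthogonal Shannon formula. Scalar products and moments of fields are the same on all lattices.
\item[(c)] The uncertainty in position has a lower bound, set by the local lattice spacing.
\end{itemize}
All three survive when the cut-off varies along the line. The fields then form a de Branges space \cite{debranges}.

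The physical interest of this picture is that a lattice theory and a continuum theory can be the same theory. For this purpose one needs it in three dimensions. Tensor products provide it, but only with preferred axes and with densities of the form $\rho_1(x_1)\rho_2(x_2)\rho_3(x_3)$. A nonlinear change of coordinates deforms the lattices, but in general destroys the bandlimit.

The natural cut-off restricts the frequencies to a ball $Z$. By Landau's theorem \cite{landau}, the role of the Nyquist rate is then played by the volume $|Z|$. Here there are serious obstructions. For $d\ge2$ the ball has no orthogonal basis of plane waves \cite{fuglede,ikp}, and the only convex bodies which have one are those which tile by translations \cite{levmat}. Ortega-Cerd\`a \cite{ortega} has recently proved that the ball does not even have a Riesz basis of plane waves.

On the positive side, stable sampling is possible at densities slightly above $|Z|$ \cite{ou,meyer}. Riesz bases exist for centrally symmetric polygons \cite{lr} and for zonotopes \cite{dl}. For spatially varying cut-offs defined by an elliptic operator \cite{covariant}, necessary density conditions are known \cite{gk}. None of these results provides (a) and (b).

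Let us fix our terminology. As in \cite{kempf}, a ``lattice'' need not be periodic: it is any locally finite set $\Lambda\subset\R^d$. Its density is the limit of $\#(\Lambda\cap B_R)/|B_R|$, where $B_R$ is the ball of radius $R\to\infty$ around the origin. We do not require uniformity in the center of the ball. Plane waves are written $e^{2\pi i\omega\cdot x}$. The spectrum of a field $\phi$ is the support of its Fourier transform $\tilde\phi$, and $PW(Z)$ is the space of square integrable fields with spectrum in $Z$.

We will address three points.

Firstly, we construct spaces of entire fields with the properties (a), (b) and (c) in every dimension (Theorems \ref{main} and \ref{ucr}). The input is an infinite weighted arrangement of hyperplanes, or ``walls'', subject to the four conditions of Sec.\ref{defs}. Each lattice has one point in each cell of the arrangement. Together the lattices cover all of space, except for the walls, exactly once.

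Secondly, we treat the isotropic cut-off. By the principle of Buffon's needle, isotropic random walls cross all straight lines at the same rate, and we take this rate to be $2\omega_{max}$. We prove that the resulting lattices have density exactly $|Z|$. After a slight excess of walls is added, which does not change this density, every bounded field with spectrum in $Z$ obeys
\begin{equation}
\phi(x)~=~\sum_{p\in\Lambda}\phi(p)\,\frac{K(x,p)}{K(p,p)}
\end{equation}
on every lattice $\Lambda$ of the family. Here $K$ is one positive definite kernel, and it vanishes on pairs of distinct points of the same lattice. The same holds for every zonoid $Z$ (Theorem \ref{iso}). There is no conflict with \cite{ortega}, because the weights $1/K(p,p)$ are only controlled up to stretched exponential factors. With weights of this size, no lower density is possible, and a convex band must be centrally symmetric (Theorem \ref{conv}). For convex bands in the plane this gives a complete answer.

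Thirdly, we let the density of degrees of freedom vary in space. We show that every sufficiently weak variation, measured in a Fourier norm, can be prescribed (Theorem \ref{vari}).

For \emph{finitely} many walls, the algebra which underlies our construction is known from the Bethe ansatz. Varchenko \cite{var1,var2} showed that a product of positive powers of real linear functions has one critical point in each bounded cell, that the associated vectors are orthogonal, and that their squared norms are Hessians. Related Jacobian and integral identities are due to Aomoto and Forrester \cite{af}. Interpolation at the vertices of an arrangement goes back to Chung and Yao \cite{cy}, and for bandlimited functions to \cite{lr}. We include short proofs of the finite facts which we need. What is new, to our knowledge, is the passage to infinite arrangements, where completeness is the main issue, together with the position operators and the identification of the resulting spaces with spaces of bandlimited fields.

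\section{Examples of families of sampling lattices}

Let us place walls on the line at the points $a_j=(j+\frac12)/2\omega_{max}$, $j\in\Z$, and let each wall repel a test charge with a logarithmic potential. The gradient of the total potential is
\begin{equation}
F(x)~=~\sum_j\Big(\frac1{a_j-x}-\frac1{a_j}\Big)~=~2\pi\omega_{max}\tan(2\pi\omega_{max}x).
\end{equation}
In a uniform external field $\xi$, the charge has one equilibrium position between any two neighboring walls, determined by $F(x)=\xi$. These positions form a Nyquist lattice. As $\xi$ varies they sweep out the space between the walls.

This description makes sense in any dimension. In the plane, put $u_1=\pi x_1$, $u_2=\pi x_2$, $u_3=u_1+u_2-\pi/2$, and take as walls the zeros of $\sin u_1\sin u_2\sin u_3$. Each period contains two triangles and one hexagon, and therefore three equilibrium positions. We give them the weights
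\begin{equation}
w(x)~=~(\sin^2u_1+\sin^2u_2+\sin^2u_3)^{-1}.
\end{equation}
Without external field the positions are $x_1=x_2=\frac16,\frac12,\frac56$, with weights $\frac43,\frac13,\frac43$. When the field is turned on, both the shape of the lattice and its weights change. Nevertheless, as will follow from Theorem \ref{per}, the sum $\sum_pw(p)|\phi(p)|^2$ stays constant for every square integrable field with spectrum in the corresponding hexagonal band.

\section{Do families of sampling lattices exist in higher dimensions?}

\subsection{Definitions}\label{defs}

An \emph{arrangement} is a sequence of walls $W_j=\{x\in\R^d:\ell_j(x)=0\}$, $j=1,2,\dots$, with weights $c_j>0$. Here
\begin{equation}
\ell_j(x)=a_j-n_j\cdot x,\qquad |n_j|=1,\qquad a_j\ne0,\qquad |a_j|\to\infty .
\end{equation}
Its \emph{cells} are the components of the complement of the walls. We call it \emph{admissible} if:
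\begin{itemize}
\item[(W1)] $\sum_jc_j/a_j^2<\infty$.
\item[(W2)] Walls which have a common point have linearly independent normals.
\item[(W3)] All cells are bounded.
\item[(W4)] Whenever finitely many straight lines are all crossed transversally by one wall, the walls which cross all of them transversally have infinite total weight.
\end{itemize}
Parallel walls are allowed. Condition (W4) holds, for example, if any $d$ normals are independent and $\sum c_j=\infty$. It also holds if every neighborhood of every $n_j$ contains normals of infinite total weight.

For a finite set $J$ of indices we write $\ell_J=\prod_{j\in J}\ell_j$, $c_J=\prod_{j\in J}c_j$ and $W_J=\bigcap_{j\in J}W_j$. The letter $I$ will always denote a set of $d$ indices whose normals form an invertible matrix $n_I$. Then $W_I$ is a single point, the \emph{vertex} $v_I$, and by (W2) no other wall passes through it.

Let $E$ be an entire function on $\C^d$, real on $\R^d$, which vanishes exactly on the complex hyperplanes $\ell_j=0$, and to first order on each. A Weierstrass product in the variables $n_j\cdot z/a_j$ will do. We define the entire functions
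\begin{equation}
e_I(z)~=~\sqrt{c_I}\;|\det n_I|\;\frac{E(z)}{\ell_I(z)} .
\end{equation}
The function $e_I$ vanishes at all vertices except $v_I$, where it does not vanish. On a compact set we have $|e_I|^2\le C\prod_{j\in I}c_j/a_j^2$, which is summable by (W1). Thus
\begin{equation}
\Hi~=~\Big\{\phi=\sum_Ib_Ie_I~:~\|\phi\|^2:=\sum_I|b_I|^2<\infty\Big\}
\end{equation}
is a Hilbert space of entire functions. These are our \emph{fields}. For real $x$ we have $\phi(x)=(K_x,\phi)$, where $K_x=K(\cdot,x)$ and $K(z,z')=\sum_Ie_I(z)e_I(z')$. The Cauchy--Binet formula gives
\begin{equation}
K(z,z')=E(z)E(z')\det M(z,z'),\qquad M(z,z')=\sum_j\frac{c_j\,n_jn_j^T}{\ell_j(z)\ell_j(z')}.
\label{kernel}
\end{equation}

The \emph{position operators} $X_k\phi=x_k\phi$ act on the common domain
\[
D=\{\phi\in\Hi:~x_k\phi\in\Hi\mbox{ for }k=1,\dots,d\}.
\]
Finally, we define the \emph{lattices} as level sets:
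\begin{equation}
\Lambda(\xi)=\{x\in\R^d:F(x)=\xi\},\qquad F(x)=\sum_jc_jn_j\Big(\frac1{\ell_j(x)}-\frac1{a_j}\Big),\qquad\xi\in\R^d .
\end{equation}

\subsection{Proposition}

\begin{theorem}\label{main}
For every admissible arrangement the following holds.
\begin{itemize}
\item[(i)] Each $\Lambda(\xi)$ has exactly one point in each cell. Each point off the walls belongs to exactly one $\Lambda(\xi)$.
\item[(ii)] For every $\xi\in\R^d$, the vectors $K_p$, $p\in\Lambda(\xi)$, form an orthogonal basis of $\Hi$. Thus all $\phi\in\Hi$ obey
\begin{equation}
\phi(z)=\sum_{p\in\Lambda(\xi)}\phi(p)\,\frac{K(z,p)}{K(p,p)},\qquad\quad
\|\phi\|^2=\sum_{p\in\Lambda(\xi)}\frac{|\phi(p)|^2}{K(p,p)} .
\label{shannon}
\end{equation}
The first series converges in $\Hi$, absolutely, and locally uniformly on $\C^d$.
\item[(iii)] The domain $D$ is dense and the $X_k$ are symmetric. For every $\xi$ they have commuting self-adjoint extensions whose joint spectrum is $\Lambda(\xi)$, with multiplicity one.
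\end{itemize}
\end{theorem}

For $d=1$ the functions $e_j(x)/\sqrt{K(x,x)}$ are, up to sign, the reconstruction kernels of \cite{unsharp}, whose data $x_j$ and $x_j'$ are the positions and weights of our walls. Theorem \ref{main} therefore extends that generalized Shannon theorem to $d$ dimensions.

\subsection{Proof}

We begin with an outline. Part (i) follows from convexity, and the orthogonality from a divided difference. For finitely many walls, completeness follows by counting. When the number of walls goes to infinity, part of the norm of a field could escape to infinity. This cannot happen to a field whose second moment stays bounded, and we will show that such fields are dense.

\subsubsection*{The lattices, and their orthogonality}

We have $F=\nabla\Phi$ with
\begin{equation}
\Phi(x)=-\sum_jc_j\Big(\log\Big|\frac{\ell_j(x)}{a_j}\Big|+\frac{n_j\cdot x}{a_j}\Big).
\end{equation}
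By (W1), the tails of the series for $\Phi$, $F$ and $M$ converge uniformly on bounded sets. The Hessian of $\Phi$ is $M(x,x)$. It is positive definite, since the normals span $\R^d$ by (W3). On a cell $\Gamma$, the function $\Phi-\xi\cdot x$ is thus strictly convex, and it tends to $+\infty$ at the boundary. It therefore has exactly one critical point $p_\Gamma(\xi)$. This proves (i), and shows that $F$ maps each cell diffeomorphically onto $\R^d$.

Since $\ell_j(q)-\ell_j(p)=n_j\cdot(p-q)$, we have
\begin{equation}
F(p)-F(q)~=~M(p,q)\,(p-q).
\label{diff}
\end{equation}
If $p\neq q$ belong to the same lattice, then $M(p,q)$ annihilates $p-q$. Hence $K(p,q)=0$ by Eq.\ref{kernel}, while $K(p,p)>0$.

\subsubsection*{Finitely many walls}

Let $\Phi_N,F_N,M_N$ be the sums over $j\le N$, and let $\Hi_N$ be the span of the $e_I$ with $I\subset\{1,\dots,N\}$. We take $N$ so large that $\Hi_N\ne0$. For $\phi\in\Hi_N$, the function $\phi/E$ is rational, with poles only on the first $N$ walls. If $p$ lies off these walls, the functional $\phi\mapsto(\phi/E)(p)$ is represented by a nonzero vector $k_p\in\Hi_N$, and $(k_p,k_q)=\det M_N(p,q)$. As above, the vectors $k_p$ which belong to distinct real solutions of $F_N(p)=\xi'$ are orthogonal.

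Put $\eta=\xi'+\sum_{j\le N}c_jn_j/a_j$. We call $\xi'$ generic if $\eta$ is not in the span of any $d-1$ of the first $N$ normals. We claim that there are then at least $\dim\Hi_N$ solutions.

Given $I\subset\{1,\dots,N\}$, write $\eta=\sum_{i\in I}s_in_i$, with all $s_i\ne0$. Consider the cell of the first $N$ walls which has the corner $v_I$ and lies in the orthant $\{s_i\ell_i>0,~i\in I\}$. On this cell,
\begin{equation}
-\eta\cdot(x-v_I)~=~\sum_{i\in I}|s_i\ell_i(x)|~\ge~\delta\,|x-v_I|
\label{orthant}
\end{equation}
for some $\delta>0$. Hence $-\sum_{j\le N}c_j\log|\ell_j|-\eta\cdot x$ tends to $+\infty$ at the boundary of the cell and at infinity. Its minimum solves $F_N=\xi'$. Different $I$ give different cells, because by Eq.\ref{orthant} the point $v_I$ is the unique minimum of $-\eta\cdot x$ on the closed cell. This proves the claim.

The $k_p$ therefore form an orthogonal basis of $\Hi_N$. For generic $\xi'$ we obtain
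\begin{equation}
\|\phi\|^2=\sum_{F_N(p)=\xi'}\frac{|(\phi/E)(p)|^2}{\det M_N(p,p)}\qquad\mbox{for all }\phi\in\Hi_N .
\label{finite}
\end{equation}

\subsubsection*{The position operators are densely defined}

Let $D_0\subset D$ consist of those $\phi$ for which $\phi,x_1\phi,\dots,x_d\phi$ all lie in some $\Hi_N$. We will approximate each $e_I$ by elements of $D_0$.

Write $I=\{i_1,\dots,i_d\}$. We choose finite sets of indices $S_r\ni i_r$ with two properties:
\begin{itemize}
\item every selection $(j_1,\dots,j_d)\in S_1\times\dots\times S_d$ has independent normals;
\item the total weights $w_r$ of the sets $S_r\setminus\{i_r\}$ are as large as we please.
\end{itemize}
To do so, start from $S_r=\{i_r\}$ and enlarge the sets one after the other. When it is the turn of $S_r$, each selection from the other $d-1$ sets intersects in a line. These finitely many lines are all crossed transversally by $W_{i_r}$, so that (W4) supplies the required walls. The sets $S_r$ are automatically disjoint.

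Put $u_r(i_r)=1$, and $u_r(j)=-c_j/w_r$ for the other $j\in S_r$. Then $\sum_ju_r(j)=0$. We define
\begin{equation}
A_r(z)=\sum_{j\in S_r}\frac{u_r(j)\,n_j}{\ell_j(z)},\qquad\quad\phi=E\,\det(A_1,\dots,A_d).
\end{equation}
Expanding the determinant, we get a sum over the selections $J=\{j_1,\dots,j_d\}$:
\[
\phi=\sum_Jb_Je_J,\qquad b_J=\pm\prod_r\frac{u_r(j_r)}{\sqrt{c_{j_r}}} .
\]
Therefore $|b_I|^2=1/c_I$, and
\[
\|\phi-b_Ie_I\|^2=\prod_r\Big(\frac1{c_{i_r}}+\frac1{w_r}\Big)-\frac1{c_I},
\]
which tends to zero as all $w_r\to\infty$.

It remains to see that $\phi\in D_0$. Because $n_j\cdot z=a_j-\ell_j(z)$ and $\sum_j u_r(j)=0$, we have
\[
z\cdot A_r(z)=\sum_{j\in S_r}\frac{u_r(j)\,a_j}{\ell_j(z)} .
\]
The determinant is multiplied by $z_k$ if its $k$-th row is replaced by $(z\cdot A_1,\dots,z\cdot A_d)$. By the last equation, this amounts to replacing the $k$-th component of each $n_j$ in the numerators by $a_j$. By Cramer's rule, that multiplies each $\det n_J$ by the $k$-th coordinate of $v_J$. Thus $z_k\phi=\sum_J(v_J)_k\,b_Je_J$, which is a finite sum. Hence $D_0$ is dense.

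\subsubsection*{Completeness}

Fix $\xi\in\R^d$, $\phi\in D_0$ and $R>0$. For each large $N$ choose a generic $\xi_N$, with $\xi_N\to\xi$.

Only finitely many cells $\Gamma$ meet $B_R$, and they are bounded. For large $N$ they are also cells of the first $N$ walls, and no further wall meets $B_R$. Each of them contains exactly one solution $p^N_\Gamma$ of $F_N=\xi_N$, and all other solutions obey $|p|\ge R$. Applying Eq.\ref{finite} to $\phi$ and to the $x_k\phi$, we find
\begin{equation}
\|\phi\|^2~\le~\sum_{\Gamma\cap B_R\neq\emptyset}\frac{|(\phi/E)(p_\Gamma^N)|^2}{\det M_N(p_\Gamma^N,p_\Gamma^N)}~+~\frac1{R^2}\sum_k\|x_k\phi\|^2 .
\end{equation}

The difference between $\Phi_N-\xi_N\cdot x$ and $\Phi-\xi\cdot x$ tends to zero uniformly on $\Gamma$. Hence the minima converge, $p^N_\Gamma\to p_\Gamma(\xi)$. Letting first $N\to\infty$ and then $R\to\infty$ gives
\[
\|\phi\|^2\le\sum_{p\in\Lambda(\xi)}|\phi(p)|^2/K(p,p).
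\]
Thus Bessel's inequality is an equality, and $\phi$ lies in the closed span of the $K_p$. Since $D_0$ is dense, they form a basis. The statements on convergence follow from the Cauchy--Schwarz inequality and the local boundedness of $\sum_I|e_I(z)|^2$. This proves (ii).

In this basis, $X_k$ multiplies the coefficient of $K_p$ by $p_k$. The corresponding diagonal operators, on their maximal domains, are the extensions required in (iii). \hfill$\Box$

\subsubsection*{The scalar product as an integral}

Let $\varpi$ be any probability density on $\R^d$. We integrate the second identity of Eq.\ref{shannon} against $\varpi(\xi)\,d\xi$, and substitute $\xi=F(x)$ in each cell. The Jacobian is $K(x,x)/E(x)^2$, so that
\begin{equation}
\|\phi\|^2=\int_{\R^d}|\phi(x)|^2~\frac{\varpi(F(x))}{E(x)^2}~dx .
\end{equation}
The same fields can therefore be regarded as continuum fields or as fields on any one of the lattices.

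\section{The cells set a limit to localization - an uncertainty relation in $d$ dimensions}

For a normalized $\phi\in D$, let $\overline X_k=(\phi,X_k\phi)$ and $(\Delta X)^2=\sum_k\|(X_k-\overline X_k)\phi\|^2$. By Eq.\ref{shannon}, these are the mean and the variance of the probability distribution $|\phi(p)|^2/K(p,p)$ on $\Lambda(\xi)$, for every choice of $\xi$. Let
\begin{equation}
\lambda(x)~=~\sup_\xi~\mathrm{dist}\big(x,\Lambda(\xi)\big).
\end{equation}

\begin{theorem}\label{ucr}
For an admissible arrangement, $\lambda$ is continuous and everywhere positive, and it is at least the distance to the nearest wall. Every normalized $\phi\in D$ obeys
\begin{equation}
\Delta X~\ge~\lambda(\overline X).
\end{equation}
Conversely, for each cell $\Gamma$ there is a normalized $\phi\in D$ with $\overline X\in\Gamma$ and $\Delta X\le\mathrm{diam}\,\Gamma$.
\end{theorem}

The function $\lambda$ is finite by Theorem \ref{main}(i), and it is a supremum of $1$-Lipschitz functions. It is positive because every point is missed by some lattice. If $x\in\Gamma$, we can move $p_\Gamma(\xi)$ arbitrarily close to $\partial\Gamma$, which gives $\lambda(x)\ge\mathrm{dist}(x,\partial\Gamma)$. The uncertainty relation holds because the standard deviation of a distribution on $\Lambda(\xi)$ is at least the distance of its mean from $\Lambda(\xi)$.

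For the converse we use the canonical form of the polytope $\Gamma$, in the sense of \cite{abl}. Reversing the signs of some $\ell_j$ only changes the signs of some $e_I$, so we may assume that all $\ell_j>0$ on $\Gamma$. Let
\[
\phi_\Gamma=\sum_{v_I\in\overline\Gamma}c_I^{-1/2}e_I=E\sum_{v_I\in\overline\Gamma}\frac{|\det n_I|}{\ell_I}.
\]
At each corner we can write $z-v_I=\sum_{i\in I}\ell_i(z)\,t_{I,i}$. Here $t_{I,i}$ points along the edge of $\Gamma$ which lies in $W_{I\setminus i}$. The length of $|\det n_I|\,t_{I,i}$ is the $(d-1)$-dimensional volume spanned by the normals in $I\setminus i$. It is therefore the same at both ends of the edge, while the directions are opposite. Hence
\[
\sum_{v_I\in\overline\Gamma}(z-v_I)\frac{|\det n_I|}{\ell_I}
=\sum_{v_I\in\overline\Gamma}~\sum_{i\in I}\frac{|\det n_I|\,t_{I,i}}{\ell_{I\setminus i}}=0 .
\]
This means that $z_k\phi_\Gamma=\sum(v_I)_k\,c_I^{-1/2}e_I$. Thus $\phi_\Gamma\in D$. After normalization, its mean and variance are those of a distribution with positive weights on the corners of $\Gamma$. \hfill$\Box$

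\medskip
For equidistant walls on the line, $\phi_\Gamma$ is the sum of two neighboring sinc functions. This is the maximally peaked signal of \cite{kempf}, with $\Delta X=1/4\omega_{max}$.

\section{Can an isotropic cut-off be sampled at the Nyquist density?}

\subsection{Definitions}

Let $\sigma$ be a finite measure on the unit sphere whose support spans $\R^d$. The \emph{zonoid} $Z$ generated by $\sigma$ is the convex body with support function
\begin{equation}
h(y)=\max_{\omega\in Z}\,\omega\cdot y=\frac12\int|n\cdot y|\,\sigma(dn).
\end{equation}
Uniform $\sigma$ gives a ball, and in the plane every convex body with $Z=-Z$ arises in this way. The volume is
\begin{equation}
|Z|=\frac1{d!}\int|\det(n_1,\dots,n_d)|\;\sigma(dn_1)\cdots\sigma(dn_d).
\label{vol}
\end{equation}
For these facts see \cite{schneider}, Secs.\,3.5 and 5.3.

We let the pairs $(n_j,a_j)$ be the points of a Poisson process with intensity
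\begin{equation}
d\mu=m\;\sigma(dn)\,da,\qquad m=1+\kappa\min(1,|a|^{-1/4}),\qquad|\kappa|\le\tfrac12,
\label{intensity}
\end{equation}
and we put all $c_j=1$. For $\kappa=0$ these walls cross a line of unit direction $u$ at the rate $2h(u)$, which is the Nyquist rate along that line. The parameter $\kappa$ adds or removes walls of zero density.

We also need a class of test fields. For a convex body $Z$, let $G(Z)$ consist of the functions whose spectrum is a compact subset of the interior of $Z$ and which are $O(e^{-|x|^\gamma})$ for every $\gamma<1$. By Ingham's theorem \cite{ingham}, there are mollifiers $\tau$ of arbitrarily small support whose Fourier transforms decay in this way. Mollifying spectra shows that $G(Z)$ is dense in $PW(Z)$.

\subsection{Proposition}

\begin{theorem}\label{iso}
Let $Z\subset\R^d$ be a zonoid as above, for example a ball. Almost surely, the arrangement of Eq.\ref{intensity} is admissible, and for a suitable choice of $E$ the following holds.
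\begin{itemize}
\item[(i)] Every lattice $\Lambda(\xi)$ has density exactly $|Z|$.
\item[(ii)] The space $\Hi$ contains $G(Z)$, and all $\phi\in\Hi$ obey
\[
|\phi(z)|\le C\|\phi\|\exp\big(2\pi h(\mathrm{Im}\,z)+C|z|^{3/4}\big).
\]
\item[(iii)] If $\kappa>0$, then $\Hi$ contains every polynomially bounded function with spectrum in $Z$. In particular, Eq.\ref{shannon} holds for all these functions on all the lattices. Moreover, $C^{-1}\le K(x,x)\le C\exp(C|x|^{3/4})$ on $\R^d$.
\item[(iv)] If $\kappa<0$, then $\Hi$ is a dense subspace of $PW(Z)$. In particular, the sampling kernels are themselves square integrable with spectrum in $Z$.
\end{itemize}
If $\kappa=0$, the law of the partition into lattices is invariant under translations, and for uniform $\sigma$ also under rotations.
\end{theorem}

Here and below, constants in almost sure estimates may depend on the realization.

\subsection{Proof}

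We first give a deterministic criterion for a function to belong to $\Hi$. We then establish the geometry of the random arrangement and the size of $E$, and finally apply the criterion.

\subsubsection*{Which entire functions are fields?}

\begin{lemma}\label{member}
Consider an admissible arrangement with $\#\{j:|a_j|\le r\}=O(r)$. An entire function $\psi$ belongs to $\Hi$ if it obeys these two conditions:
\begin{itemize}
\item[(A)] $\sum_I|\psi(v_I)/e_I(v_I)|^2<\infty$.
\item[(B)] For each set $J$ of fewer than $d$ indices with $W_J\ne\emptyset$, including $J=\emptyset$, the function $\psi\,\ell_J/E$ tends to zero as $|z|\to\infty$ within the set where $|\ell_j(z)|\ge|z|^{-2}$ for all $j\notin J$.
\end{itemize}
\end{lemma}

By (A) there is a $\phi=\sum b_Ie_I\in\Hi$ which agrees with $\psi$ at all vertices. We show by downward induction on $\#J$ that $\psi=\phi$ on $W_J$. The case $J=\emptyset$, where $W_J=\R^d$, is the lemma.

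Let $\#J<d$, and let $x\in W_J$ lie on no further wall. Such points are dense in $W_J$. By (W2) we can choose a real unit vector $u$ parallel to $W_J$ such that the line $z=x+\zeta u$ meets the further walls at distinct points. On this line, for $j\notin J$,
\[
\ell_j(z)=\ell_j(x)\,(1-\zeta/\zeta_j),\qquad|\zeta_j|\ge|a_j|-|x|,
\]
where $\zeta_j$ is real or infinite. The function $E/\ell_J$ has simple zeros at the finite $\zeta_j$ and no other zeros. By the induction hypothesis, $\psi-\phi$ vanishes at these points. Thus $g=(\psi-\phi)\ell_J/E$ is an entire function of $\zeta$.

Only $O(r)$ of the $\zeta_j$ have modulus at most $r$. There are therefore arbitrarily large radii $r$ which keep a fixed distance from all $|\zeta_j|$. On these circles $|1-\zeta/\zeta_j|\ge\delta/r$ for all $j\notin J$, with a fixed $\delta>0$. On the imaginary axis $|1-\zeta/\zeta_j|\ge1$. Since $\inf_{j\notin J}|\ell_j(x)|>0$, condition (B) shows that $\psi\ell_J/E\to0$ on the circles and on the axis.

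The $e_I$ with $I\not\supset J$ vanish on the line, so that there
\[
\frac{\phi\,\ell_J}E=\sum_{I\supset J}\frac{b_I\sqrt{c_I}\,|\det n_I|}{\ell_{I\setminus J}} .
\]
This series converges absolutely at $\zeta=0$. It is therefore $O(r^d)$ on the circles. On the imaginary axis each term tends to zero, since some normal in $I\setminus J$ is not orthogonal to $u$. By dominated convergence, so does the sum.

Hence $g$ is a polynomial which tends to zero along the imaginary axis. Thus $g=0$, and $\psi(x)=\phi(x)$. \hfill$\Box$

\subsubsection*{The geometry of random walls}

We use two standard formulas for a Poisson process with intensity $\mu$, see \cite{lp}. By Mecke's formula, the expected sum of a nonnegative function over ordered $r$-tuples of distinct points is its integral against $\mu^{\otimes r}$. Also, $\mathbb E\exp\sum_jg(n_j,a_j)=\exp\int(e^g-1)\,d\mu$ for bounded $g$ of compact support.

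\begin{lemma}\label{geom}
Let $d\mu=m\,\sigma(dn)\,da$, where $m(n,a)$ is any measurable function between two positive constants, and let $c_j=1$. Almost surely, the arrangement is admissible and:
\begin{itemize}
\item[(1)] $\#\{j:|a_j|\le r\}=O(r)$.
\item[(2)] The diameter of the cell of $x$, and the number of walls within distance $1$ of $x$, are both $O((1+|x|)^{1/2})$.
\item[(3)] For all but finitely many $I$, the numbers $|\det n_I|$ and $|\ell_j(v_I)|$, $j\notin I$, are at least $|v_I|^{-d-1}$.
\end{itemize}
\end{lemma}

The law of large numbers gives (1), and hence (W1). If some normals are dependent, their walls meet only when the $a_j$ obey a linear relation. By Mecke's formula this almost surely never happens, which gives (W2). Almost surely, every open set which meets the support of $\sigma$ contains infinitely many normals. This gives (W4).

For $p,q\in\Z^d$, the hyperplanes which separate the unit cubes centered at $p$ and $q$ have $\mu$-measure at least $\delta|p-q|-C$, with some $\delta>0$. The probability that no wall separates these cubes is thus at most $e^{C-\delta|p-q|}$. This is summable over all pairs with $|p-q|\ge|p|^{1/2}$. The Borel--Cantelli lemma gives the bound on the diameters, and with it (W3). The number of walls within distance $1+\sqrt d$ of $p\in\Z^d$ is a Poisson variable of bounded mean, so the same lemma gives the rest of (2).

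For (3), we use Mecke's formula and substitute $\prod_{i\in I}da_i=|\det n_I|\,dv$. The hyperplanes within distance $\epsilon$ of a point have measure $O(\epsilon)$. The expected number of vertices with $|v|\ge1$ which violate either bound is therefore at most $C\int_{|v|\ge1}|v|^{-d-1}dv<\infty$. \hfill$\Box$

\subsubsection*{The density of the lattices}

We return to Eq.\ref{intensity}. Since $m\to1$ as $|a|\to\infty$, the law of large numbers shows that almost surely the measures $\mu_R=R^{-1}\sum_j\delta_{(n_j,a_j/R)}$ converge vaguely to $\mu_\infty=\sigma\otimes da$.

Let $T$ be the compact set of $d$-tuples of hyperplanes which have a common point in the closed unit ball. Its boundary is a null set for $\mu_\infty^{\otimes d}$, since a tuple on the boundary has either dependent normals and a common point, or its vertex on the unit sphere. The substitution just used and Eq.\ref{vol} therefore give
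\begin{equation}
\mu_R^{\otimes d}(T)~\longrightarrow~\mu_\infty^{\otimes d}(T)=d!\,|Z|\,|B_1| .
\label{count}
\end{equation}
Now $R^d\mu_R^{\otimes d}(T)$ is $d!$ times the number of vertices in $\overline{B_R}$, up to $O(R^{d-1})$ tuples with repetitions. Thus the vertices have density $|Z|$.

Choose a linear function which is constant on no edge. Each cell then has one lowest corner, and each vertex is the lowest corner of exactly one cell. This is a bijection between the vertices and any given $\Lambda(\xi)$. By Lemma \ref{geom}(2) it moves a point $x$ by only $O((1+|x|)^{1/2})$. This proves (i).

\subsubsection*{The size of $E$}

Since $m$ is even in $a$, the sums $\sum_{1<|a_j|\le t}n_j/a_j$ form a martingale in $t$ which is bounded in $L^2$. They converge almost surely, and we may choose
\begin{equation}
E(z)=\lim_{t\to\infty}\prod_{|a_j|\le t}\frac{\ell_j(z)}{a_j}.
\end{equation}
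Its size is measured by the zero-free function
\[
E^*(z)=\lim_{t\to\infty}\prod_{|a_j|\le t}\frac{\max(1,|\ell_j(z)|)}{|a_j|}.
\]

\begin{lemma}\label{size}
There is a function $V$ on $\C^d$ with $C^{-1}|z|^{3/4}\le V(z)\le C|z|^{3/4}$ such that, almost surely,
\[
\log E^*(z)=U(z)+O\big((1+|z|)^{2/3}\big),\qquad U(z):=2\pi h(\mathrm{Im}\,z)+\kappa V(z).
\]
\end{lemma}

Up to an additive constant, $\log E^*(z)$ equals
\[
S(z)=\sum_jg_z(n_j,a_j),\qquad g_z(n,a)=\log^+|a-n\cdot z|-\log^+|a| .
\]
Sums and integrals are understood as limits over $|a|\le t$. Let $|z|\le R$, where $R$ is a large integer.

We first calculate the mean $\overline S(z)=\int g_z\,d\mu$. Replacing $\log^+$ by $\log$ changes it by $O(1)$. Replacing then $\min(1,|a|^{-1/4})$ by $|a|^{-1/4}$ changes it by $O(\log R)$. For $0<\beta\le1$ and $w\in\C$ we have
\begin{equation}
\int_0^\infty\log\Big|1-\frac{w^2}{a^2}\Big|\,a^{\beta-1}da~=~\frac{\pi\,|w|^\beta\cos(\beta\vartheta)}{\beta\sin(\pi\beta/2)},
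\label{mellin}
\end{equation}
where $\vartheta\in[0,\pi/2]$ is the angle between $w$ and the imaginary axis. For imaginary $w$ this follows by partial integration, and otherwise by analytic continuation and continuity.

We put $w=n\cdot z$ in Eq.\ref{mellin} and integrate over $\sigma$. For $\beta=1$ this gives $2\pi h(\mathrm{Im}\,z)$. For $\beta=3/4$ it defines $V(z)$. The bounds on $V$ hold because $\cos(3\pi/8)>0$ and the support of $\sigma$ spans $\R^d$. Thus $\overline S=U+O(\log R)$.

Next we bound the fluctuations. We have $|g_z|\le\log(1+R)$ everywhere, and $|g_z|\le2R/|a|$ for $|a|\ge2R$. Hence $\int g_z^2\,d\mu\le CR\log^2R$. For $s=\pm R^{-3/5}$, the exponential formula and Fatou's lemma give
\[
\mathbb E\,e^{s(S-\overline S)}\le\exp\Big(s^2\int g_z^2\,d\mu\Big)\le C .
\]
The probability that $|S(z)-\overline S(z)|>R^{2/3}$ is therefore at most $C\exp(-R^{1/15})$. By the Borel--Cantelli lemma, for all large $R$ this happens at none of the $O(R^{4d})$ points of a $1/R$-net of the ball $|z|\le R$.

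Finally, we pass from the net to the ball. The $O(R)$ terms of $S$ with $|a_j|\le2R$ are each $1$-Lipschitz. The gradient of the rest is bounded by
\[
\Big|\sum_{|a_j|>2R}\frac{n_j}{a_j}\Big|+2R\sum_{|a_j|>2R}\frac1{a_j^2}=O(1).
\]
Thus $S$ is $O(R)$-Lipschitz on the ball. Since $U$ is uniformly continuous, the lemma follows. \hfill$\Box$

\subsubsection*{The fields}

For every finite set $J$ we have
\begin{equation}
\Big|\frac{E}{\ell_J}\Big|~=~E^*~\frac{\prod_{j\notin J}\min(1,|\ell_j|)}{\prod_{j\in J}\max(1,|\ell_j|)} .
\label{estar}
\end{equation}
This yields $\sum_I|e_I|^2\le(E^*)^2\big(\sum_j\max(1,|\ell_j|)^{-2}\big)^d$. The last sum is $O(1+|z|)$ by Lemma \ref{geom}(1). Therefore all $\phi\in\Hi$ obey
\begin{equation}
|\phi(z)|\le C\|\phi\|\exp\big(U(z)+C|z|^{2/3}\big).
\label{upper}
\end{equation}

Conversely, we claim that for entire $\psi$,
\begin{equation}
|\psi(z)|\le C\exp\big(U(z)-|z|^{7/10}\big)\quad\Longrightarrow\quad\psi\in\Hi .
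\label{lower}
\end{equation}
Suppose that $|z|$ is large and $|\ell_j(z)|\ge|z|^{-d-1}$ for all $j\notin J$. Since $|\ell_j(z)|\ge|\ell_j(\mathrm{Re}\,z)|$, Lemma \ref{geom}(2) shows that only $O(|z|^{1/2})$ factors in the numerator of Eq.\ref{estar} differ from $1$. The numerator is thus at least $\exp(-C|z|^{1/2}\log|z|)$. The denominator is polynomially bounded for fixed $J$, and it equals $1$ if $J=I$ and $z=v_I$. In both cases
\[
|E(z)/\ell_J(z)|\ge\exp\big(U(z)-C|z|^{2/3}\big).
\]
The first case gives condition (B) of Lemma \ref{member}. The second case and Lemma \ref{geom}(3) give, for all but finitely many $I$,
\[
|\psi(v_I)/e_I(v_I)|\le C|v_I|^{d+1}\exp\big(C|v_I|^{2/3}-|v_I|^{7/10}\big).
\]
There are $O(R^d)$ vertices in $B_R$, so that (A) holds too. This proves Eq.\ref{lower}.

We can now read off the theorem. For $\psi\in G(Z)$ and $\gamma<1$, the derivatives of $\tilde\psi$ of order $k$ are bounded by $C^{k+1}k^{k/\gamma}$. Integrating by parts $k$ times and optimizing over $k$, we obtain $|\psi(z)|\le C\exp(2\pi h(\mathrm{Im}\,z)-|z|^{4/5})$. Thus Eq.\ref{lower} applies, and together with Eq.\ref{upper} it gives (ii).

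A polynomially bounded $\psi$ with spectrum in $Z$ obeys $|\psi(z)|\le C(1+|z|)^Ne^{2\pi h(\mathrm{Im}\,z)}$, by the Paley--Wiener--Schwartz theorem. For $\kappa>0$, Eq.\ref{lower} applies again. In particular $1\in\Hi$, which gives $K(x,x)\ge\|1\|^{-2}$. The upper bound on $K$ is Eq.\ref{upper}. This proves (iii).

For $\kappa<0$, Eq.\ref{upper} and the same theorem give $\Hi\subset PW(Z)$. Since $G(Z)\subset\Hi$, this proves (iv).

For $\kappa=0$ the law of the walls has the stated invariance. The partition into lattices is determined by the walls alone, because Eq.\ref{diff} does not refer to the origin. \hfill$\Box$

\subsection{Can the usual norm be kept?}

For the ball in $d\ge2$ it cannot, not even up to equivalence. An orthogonal sampling lattice for an equivalent norm on $PW(Z)$ would give a Riesz basis of plane waves for $L^2(Z)$, and by \cite{ortega} there is none.

The situation is different for polytopes which, after rescaling, approximate the ball as closely as we wish. Let $k_1,\dots,k_s\in\Z^d\setminus\{0\}$ span $\R^d$, and let $Z=\sum_i[-k_i/2,k_i/2]$. We take the walls $k_i\cdot x\in\theta_i+\Z$, with unit weights, and $E=\prod_i\sin\pi(k_i\cdot z-\theta_i)$. We choose $\theta_i\notin\Z$ such that (W2) holds, which is true for almost all choices. The other three conditions are then clear.

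\begin{theorem}\label{per}
For these periodic walls, $\Hi=PW(Z)$ with equivalent norms. All lattices $\Lambda(\xi)$ are periodic, and $\inf\lambda>0$.
\end{theorem}

Fix $d$ of the $s$ families, with independent $k_i$. The $e_I$ which belong to them are a fixed bounded product of sines, multiplied by products of sinc functions which are orthogonal and of equal norm in $L^2$. Their spectra lie in $Z$. There are finitely many choices of families, so that $\Hi\subset PW(Z)$ and $\|\phi\|_{L^2}\le C\|\phi\|$.

The vertices form finitely many cosets of $\Z^d$, and $|e_I(v_I)|$ takes finitely many values. Hence $\sum_I|\psi(v_I)/e_I(v_I)|^2\le C\|\psi\|_{L^2}^2$ on $PW(Z)$. If $\tilde\psi$ is smooth, then $|\psi(z)|\le C_N(1+|z|)^{-N}\exp(\pi\sum_i|k_i\cdot\mathrm{Im}\,z|)$ for all $N$. Condition (B) then follows from
\[
|\sin\pi w|\ge C^{-1}\min\big(1,\mathrm{dist}(w,\Z)\big)\,e^{\pi|\mathrm{Im}\,w|}.
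\]
By Lemma \ref{member} these $\psi$ lie in $\Hi$, with $\|\psi\|\le C\|\psi\|_{L^2}$. They are dense in $PW(Z)$, so the two spaces agree.

Finally, $F=-\pi\sum_ik_i\cot\pi(k_i\cdot x-\theta_i)$ up to a constant. The lattices and the continuous positive function $\lambda$ are therefore periodic. \hfill$\Box$

\medskip
For example, the vectors $(1,0),(0,1),(1,1),(1,-1)$ give an octagon. It does not tile, so it has no orthogonal sampling lattice in the $L^2$ norm. In an equivalent norm it has a two-parameter family of them.

\subsection{Lower densities, or other convex bands?}

To pose this question independently of our construction, let $Z$ be any convex body. By a \emph{Shannon family} for $Z$ we mean a family of lattices $\Lambda$, each with a finite density and with weights $w_\Lambda(p)>0$, such that:
\begin{itemize}
\item the union of the lattices is dense in $\R^d$;
\item $|\log w_\Lambda(p)|\le C(1+|p|)^\beta$, with $C$ and $\beta<1$ independent of $\Lambda$;
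\item for each $\phi\in G(Z)$, the sum $\sum_{p\in\Lambda}w_\Lambda(p)|\phi(p)|^2$ is independent of $\Lambda$.
\end{itemize}

\begin{theorem}\label{conv}
Every lattice of a Shannon family for $Z$ has density at least $|\frac12(Z-Z)|\ge|Z|$. A Shannon family of density $|Z|$ exists if $Z$ is a translate of a zonoid, and only if $Z$ is centrally symmetric. For $d=2$ it exists if and only if $Z$ is centrally symmetric.
\end{theorem}

Existence is Theorem \ref{iso} with $\kappa>0$ and $w_\Lambda(p)=1/K(p,p)$. A translation of $Z$ only multiplies the fields by a plane wave. For the rest, put $Z'=\frac12(Z-Z)$. By the Brunn--Minkowski inequality, $|Z'|\ge|Z|$, with equality only for centrally symmetric $Z$. This use of the inequality follows Kolountzakis \cite{kol}. It remains to prove the lower bound $|Z'|$.

We first show that $\sum_pw_\Lambda(p)g(p)$ is independent of $\Lambda$ for all $g\in G(Z-Z)$. The open sets $\mathrm{int}\,Z-\omega$, with $\omega\in\mathrm{int}\,Z$, cover the spectrum of $g$. Convolving the indicator functions of small cubes with $\tau$ gives a partition of unity in frequency space which preserves the decay. We may thus assume that $\phi=g\,e^{2\pi i\omega\cdot x}$ lies in $G(Z)$ for one such $\omega$.

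For small $\epsilon$, the fields $\psi_\epsilon=\tilde\tau(\epsilon x)\,e^{2\pi i\omega\cdot x}$ also lie in $G(Z)$. By polarization, $\sum w_\Lambda\phi\,\overline{\psi_\epsilon}$ is independent of $\Lambda$. As $\epsilon\to0$ it tends to $\sum w_\Lambda g$, by dominated convergence.

This applies to $g=|\chi|^2$ with $\chi\in G(Z')$. Fix one lattice $\Lambda$. Comparing it with a lattice through $x$, and using continuity, we obtain
\begin{equation}
|\chi(x)|^2\le e^{C(1+|x|)^\beta}\sum_{p\in\Lambda}w_\Lambda(p)|\chi(p)|^2\qquad\mbox{for all }x\in\R^d .
\label{control}
\end{equation}

We now count dimensions, in the manner of Landau. Suppose that $\Lambda$ has density $\rho<|Z'|$. Choose disjoint closed cubes $Q_1,\dots,Q_s$ of side $\delta$ in the interior of $Z'$, and $\epsilon>0$, such that $(1-\epsilon)^ds\,\delta^d>\rho$. Choose $\chi_i\in G(Z')$ with disjoint spectra and with $\tilde\chi_i=1$ on $Q_i$. Consider the fields
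\[
\chi(x)=\sum_{i=1}^s\;\sum_{q}b_{i,q}\,\chi_i(x-q),\qquad q\in\delta^{-1}\Z^d\cap B_{(1-\epsilon)R},\qquad\sum|b_{i,q}|^2=1 .
\]
Plancherel's theorem on the cubes gives $\|\chi\|^2_{L^2}\ge\delta^d$.

For large $R$ there are more coefficients than points in $\Lambda\cap B_R$, so that one such $\chi$ vanishes at all these points. Fix $\gamma\in(\beta,1)$. For $|x|\ge R$ we have $|\chi(x)|\le CR^de^{-(\epsilon|x|)^\gamma}$. The sum in Eq.\ref{control} is therefore at most $e^{-(\epsilon R)^\gamma}$ for large $R$, and $|\chi|^2\le\exp(C(1+R)^\beta-(\epsilon R)^\gamma)$ on $B_R$. Thus $\|\chi\|_{L^2}\to0$ as $R\to\infty$, a contradiction. \hfill$\Box$

\section{Generalization to spatially varying cut-offs}

\subsection{The local bandwidth as a rate of wall crossings}

Theorem \ref{main} does not require the walls to be evenly distributed. To see what takes the place of the bandwidth, suppose that $\sum a_j^{-2}<\infty$ and choose $E=\prod_j(\ell_j/a_j)\,e^{n_j\cdot z/a_j}$. Let $x$ lie in a cell, and let $\zeta_j$ be the signed distances at which the line through $x$ in the unit direction $u$ meets the walls. Since $|\ell_j(x+itu)|\ge|\ell_j(x)|$ for real $t$, all fields obey
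\begin{equation}
|\phi(x+itu)|~\le~\|\phi\|\sqrt{K(x,x)}~\prod_j\big(1+t^2/\zeta_j^2\big)^{1/2}.
\end{equation}
For equidistant crossings at the rate $2\omega$, the product grows like $e^{2\pi\omega|t|}$, as a signal of bandwidth $\omega$ does. Half the rate of wall crossings can thus be read as a bandwidth which depends on position and direction. The number of degrees of freedom is one per cell, or equivalently one per vertex.

\subsection{Prescribing the density of degrees of freedom}

It was suggested in \cite{kempf} that the cut-off scale might be set by a dynamical field. This can be realized at least for weak fields.

\begin{theorem}\label{vari}
For each $d$ there is an $\epsilon_d>0$ with the following property. Let $f$ be a real function on $\R^d$ with $|\tilde f(k)|\le\epsilon_d(1+|k|)^{-d-1}$. Then for every $\rho_0>0$ there is an almost surely admissible Poisson arrangement whose vertices have the mean density $\rho_0(1+f(x))$. For each ball $A$, as $\rho_0\to\infty$,
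\[
\sup_\xi\Big|\frac{\#(\Lambda(\xi)\cap A)}{\rho_0}-\int_A(1+f)\Big|\longrightarrow0\qquad\mbox{in probability.}
\]
\end{theorem}

Let $\sigma$ be the uniform probability measure, and take the intensity $\nu\,m(n,a)\,\sigma(dn)\,da$ with a constant $\nu>0$. By Mecke's formula, the mean density of the vertices is
\begin{equation}
\rho(x)=\frac{\nu^d}{d!}\int|\det(n_1,\dots,n_d)|\prod_{i=1}^dm(n_i,n_i\cdot x)\,\sigma(dn_i).
\label{rho}
\end{equation}
We fix $\nu$ such that $m=1$ gives $\rho=\rho_0$.

Let $\mathcal B$ be the real Banach space of Borel functions $g$ on frequency space with $g(-k)=\overline{g(k)}$ and finite norm $\|g\|=\sup(1+|k|)^{d+1}|g(k)|$. We try $m=1+q$, with
\[
q(n,a)=\frac{|S^{d-1}|}2\int_{-\infty}^\infty g(rn)\,e^{2\pi ira}\,|r|^{d-1}dr,\qquad g\in\mathcal B .
\]
This function is real, and $|q|\le C\|g\|$. For bounded even functions $b$ on the sphere, polar coordinates give
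\[
\int b(n)\,q(n,n\cdot x)\,\sigma(dn)=\int b(k/|k|)\,g(k)\,e^{2\pi ik\cdot x}dk .
\]

Expanding the product in Eq.\ref{rho}, we find that the Fourier transform of $\rho/\rho_0-1$ is
\begin{equation}
d\cdot g+\sum_{r=2}^dP_r(g,\dots,g).
\label{poly}
\end{equation}
The linear term has this form by rotation invariance. Each $P_r$ is an $r$-fold convolution into which a bounded, real, even function of the directions $k_i/|k_i|$ has been inserted. The convolution of $(1+|k|)^{-d-1}$ with itself is at most $C(1+|k|)^{-d-1}$. The $P_r$ are therefore bounded multilinear maps on $\mathcal B$.

By the inverse function theorem, if $\epsilon_d$ is small, there is a $g$ with $\|g\|\le C\epsilon_d$ for which Eq.\ref{poly} equals $\tilde f$. We can thus ensure $\frac12\le m\le\frac32$, and Lemma \ref{geom} gives admissibility.

As $\nu\to\infty$, the measures $\nu^{-1}\sum_j\delta_{(n_j,a_j)}$ converge vaguely, in probability, to $m\,\sigma\otimes da$. The argument for Eq.\ref{count} then gives the stated limit for the vertices. Now cover a neighborhood of $A$ by finitely many small closed cubes. With probability tending to one, any two disjoint cubes among them are separated by a wall. The cells near $A$, being convex, therefore shrink uniformly. The bijection between cells and their lowest corners transfers the limit to all lattices at once. \hfill$\Box$

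\section{Outlook}

We have found that the equivalence between continuous cut-off fields and fields on a family of lattices is not tied to one dimension, nor to bands which tile. For the isotropic cut-off it holds at exactly the Nyquist density, at the price of a weighted norm. For polytopes arbitrarily close to the ball it holds in a norm equivalent to the usual one, and with a uniform minimum uncertainty in position.

Several questions remain. The exponent $3/4$ was chosen for convenience, and we do not know whether polynomial weights suffice for the ball. We also do not claim a uniform lower bound on $\Delta X$ for the random arrangements, since by Theorem \ref{ucr} every small cell carries a well localized field. For $d\ge3$ there is a gap between zonoids and general centrally symmetric bands.

Finally, flat walls extend to infinity, and we have shown how to prescribe only weak variations of the density. Strong variations, such as one would expect near a horizon, may require curved walls. It would be interesting to know for which curved walls the kernel obtained from Eq.\ref{diff} remains positive definite.

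\end{document}
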